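# A Short Convergence Proof for the Fischer-Burmeister Smoothing Newton Method on Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima, Ogasawara, and Hayashi gave a smoothing Newton method for second-order cone complementarity problems. It converges globally if the merit function is level-bounded and the smoothed Jacobians are nonsingular. If the limits of the Jacobians along the iterates are also nonsingular, it converges superlinearly, and quadratically when the data have locally Lipschitz derivatives and the smoothing parameter is at most of the order of the squared residual. We give an elementary proof of these results. Lagrange's identity shows that, away from the origin, all the nonsmoothness of the Fischer-Burmeister function comes from a single Euclidean norm. The estimate needed for Newton's method then follows from Taylor's theorem. The proof also shows that the Jacobian-consistency restriction on the smoothing parameter can be omitted.

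## 1. Introduction

Let $F:\mathbf R^{2n+\ell}\to\mathbf R^{n+\ell}$ be continuously differentiable, where $\ell\ge0$. Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbf R^n$ be a product of second-order cones (SOCs)

$$\mathcal K^q:=\{w\in\mathbf R^q\mid w_1\ge(w_2^2+\cdots+w_q^2)^{1/2}\},\qquad \mathcal K^1=[0,\infty).$$

The second-order cone complementarity problem (SOCCP) asks for $v=(x,y,p)\in\mathbf R^n\times\mathbf R^n\times\mathbf R^\ell$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad\langle x,y\rangle=0,\quad F(x,y,p)=0.\tag{1}$$

Fukushima et al. [1] extended the Fischer-Burmeister (FB) function and Kanzow's smoothing of it [2] to SOCs. Hayashi et al. [3] developed a smoothing method with inner and outer iterations based on the natural residual. Narushima et al. [4] gave a method of this kind for (1) using the FB function. Their main results are its global convergence [4, Theorem 23] and its Q-superlinear and Q-quadratic convergence [4, Theorem 28].

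The first of these is proved in [4] with the mountain pass theorem. The second rests on two substantial results. One is the strong semismoothness of the FB function, which Sun and Sun [5] obtained through singular value decompositions and matrix-valued functions. The other is its Jacobian consistency, a notion due to Chen et al. [6], which Ogasawara and Narushima [7] established in quantitative form.

A shorter route can be assembled from known ideas. Qi et al. [8] exploit semismoothness jointly in the variable and the smoothing parameter, and Qi and Sun [9] use a direct approximation property of the smoothing function in place of Jacobian consistency. We follow these ideas. For the FB function, however, that route still needs the smoothed version of the theorem of Sun and Sun [5, 10].

This paper reproves both theorems of [4] under their original hypotheses (Assumption 6 below and, for the rates, the further hypotheses of Theorem 9). There are two simplifications.

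(i) We replace the matrix analysis by one polynomial identity (Lemma 2). The resulting estimates (Lemma 3) are known from [5, 10]; our contribution is their short proof. No spectral factorization, generalized Jacobian, or formula for the Jacobian is used.

(ii) We obtain boundedness of the iterates from one inequality for the residual, so the mountain pass theorem is not needed.

Apart from calculus and the definitions in Section 2, the only fact we quote is that the zeros of the FB function are the complementary pairs (Proposition 1).

Section 2 fixes the algebraic notation. Section 3 proves the estimates for the smoothed FB function, and Section 4 applies them to the algorithm.

Norms are Euclidean or the induced matrix norms. A prime denotes the Jacobian matrix, which is the transpose of the matrix denoted by $\nabla$ in [4].

## 2. Preliminaries

Let $q\ge1$ and $e:=(1,0,\dots,0)\in\mathbf R^q$. The square and the determinant in the Jordan algebra of $\mathcal K^q$ are

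$$x^2:=(\|x\|^2,2x_1x_2,\dots,2x_1x_q),\qquad \det w:=w_1^2-\sum_{j=2}^q w_j^2 .$$

Thus $w\in\mathcal K^q$ exactly when $w_1\ge0$ and $\det w\ge0$. On the open set $\{(w,s)\in\mathbf R^q\times\mathbf R\mid w_1+s>0\}$, define the $C^\infty$ map

$$G(w,s):=\Big(\varsigma,\frac{w_2}{2\varsigma},\dots,\frac{w_q}{2\varsigma}\Big),\qquad\varsigma:=\sqrt{\frac{w_1+s}{2}}.$$

The square root on $\mathcal K^q$ is given by

$$w^{1/2}:=G\big(w,\sqrt{\det w}\big)\quad(w\ne0),\qquad 0^{1/2}:=0.\tag{2}$$

It satisfies $(w^{1/2})^2=w$. In particular, $\|w^{1/2}\|^2=w_1$, so the square root is continuous at the origin as well as on the rest of $\mathcal K^q$.

## 3. The FB Function and Its Smoothing

### 3.1. Reformulation as a System of Equations

For $z=(x,y,t)\in\mathbf R^q\times\mathbf R^q\times\mathbf R$, put

$$w(z):=x^2+y^2+2t^2e\in\mathcal K^q,\qquad u(z):=w(z)^{1/2}.$$

The map $u$ is continuous, and $u(\lambda z)=\lambda u(z)$ for $\lambda\ge0$. The smoothed FB function is $x+y-u(x,y,t)$, and the FB function is its value at $t=0$.

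**Proposition 1** (see [1]). *For $x,y\in\mathbf R^q$, the equation $x+y=u(x,y,0)$ holds if and only if $x,y\in\mathcal K^q$ and $\langle x,y\rangle=0$.*

For $v=(x,y,p)\in\mathbf R^{2n+\ell}$, split $x$ and $y$ into blocks $x^i,y^i\in\mathbf R^{n_i}$. Using the same letter $u$ in every dimension, define for $t\ge0$

$$H_t(v):=\begin{bmatrix}\big(x^i+y^i-u(x^i,y^i,t)\big)_{i=1}^m\\ F(v)\end{bmatrix}.$$

Two members of an SOC have a nonnegative inner product. Hence Proposition 1 shows that the solutions of (1) are exactly the zeros of $H_0$, which is called $H_{\rm FB}$ in [4].

### 3.2. Estimates for the Smoothed FB Function

We begin with a single cone $\mathcal K^q$. Given $z=(x,y,t)$, form the vectors

$$a:=(x_1,y_1,\sqrt2\,t),\qquad b_j:=(x_j,y_j,0)\quad(j=2,\dots,q)$$

in $\mathbf R^3$. With $\times$ denoting the cross product, define the quadratic map

$$Q(z):=\Big(\|a\|^2-\sum_{j=2}^q\|b_j\|^2,\ \ 2a\times b_2,\ \dots,\ 2a\times b_q\Big)\in\mathbf R^{3q-2}.$$

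**Lemma 2.** *For every $z$, we have $\det w(z)=\|Q(z)\|^2$. Consequently,*

$$u(z)=G\big(w(z),\|Q(z)\|\big)\qquad(z\ne0).\tag{3}$$

*Moreover, $Q(z)\ne0$ if $t\ne0$.*

*Proof.* We have $w_1=\|a\|^2+\sum_j\|b_j\|^2$ and $w_j=2\langle a,b_j\rangle$ for $j\ge2$. Therefore

$$\det w=\Big(\|a\|^2-\sum_j\|b_j\|^2\Big)^2+4\sum_j\big(\|a\|^2\|b_j\|^2-\langle a,b_j\rangle^2\big).$$

By Lagrange's identity, the terms of the last sum are $\|a\times b_j\|^2$. This proves the first claim, and (3) follows from (2). If $t\ne0$, then $w(z)=w(x,y,0)+2t^2e$ is interior to $\mathcal K^q$, so its determinant is positive. □

**Lemma 3.** *The map $u$ has the following properties.*

(a) *On the half-space $t>0$, it is $C^\infty$ and $u'$ is bounded.*

(b) *For each fixed $z^*=(x^*,y^*,0)$, as $z\to z^*$ with $t>0$,*

$$u(z^*)-u(z)-u'(z)(z^*-z)=O(\|z-z^*\|^2).\tag{4}$$

*Proof.* By (3), $u$ is $C^\infty$ wherever $Q\ne0$, and in particular for $t>0$. We replace the norm in (3) by a linear form and set

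$$u_\omega(\zeta):=G\big(w(\zeta),\langle\omega,Q(\zeta)\rangle\big).$$

This is $C^\infty$ jointly in $(\zeta,\omega)$ on the open set

$$D:=\{(\zeta,\omega)\mid w_1(\zeta)+\langle\omega,Q(\zeta)\rangle>0\}.$$

Given $z$ with $t>0$, take $\omega=Q(z)/\|Q(z)\|$. The functions $\|\cdot\|$ and $\langle\omega,\cdot\rangle$ have the same value and the same gradient at $Q(z)$. Hence

$$u(z)=u_\omega(z),\qquad u'(z)=u_\omega'(z),\tag{5}$$

where $\omega$ is held fixed in the differentiation.

(a) If $\|z\|=1$, the pair $(z,\omega)$ belongs to the compact set

$$\{(\zeta,\omega)\mid\|\zeta\|=\|\omega\|=1,\ \langle\omega,Q(\zeta)\rangle\ge0\}\subset D.$$

So (5) bounds $u'(z)$ uniformly for such $z$. Homogeneity gives $u'(\lambda z)=u'(z)$ for $\lambda>0$, which extends the bound to the half-space.

(b) If $Q(z^*)\ne0$, then $u$ is smooth near $z^*$, and (4) is Taylor's theorem. If $z^*=0$, the left side of (4) vanishes by Euler's identity $u'(z)z=u(z)$.

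Suppose finally that $Q(z^*)=0$ and $z^*\ne0$. Since $w_1(z^*)>0$, there is a closed ball $B$ centered at $z^*$ on which $w_1>\|Q\|$. Then $B\times\{\|\omega\|=1\}$ is a compact subset of $D$, so the second derivatives of $u_\omega$ are bounded on $B$, uniformly over unit vectors $\omega$. Also, $u_\omega(z^*)=u(z^*)$ for every $\omega$, because $Q(z^*)=0$. By (5), the left side of (4) therefore equals

$$u_\omega(z^*)-u_\omega(z)-u_\omega'(z)(z^*-z).$$

Taylor's theorem on $B$ now gives (4). □

These estimates pass directly to $H_t$.

**Proposition 4.** (a) *For $t>0$, the map $H_t$ is continuously differentiable, and $H_t'(v)$ is bounded uniformly for $t>0$ and $v$ in any bounded set. There is a constant $L$ such that*

$$\|H_t(v)-H_0(v)\|\le Lt\qquad(t\ge0,\ v\in\mathbf R^{2n+\ell}).\tag{6}$$

(b) *Let $H_0(v^*)=0$. There is a constant $M>0$ such that*

$$\|H_t(v)\|\le M(\|v-v^*\|+t)\qquad(t\ge0,\ \|v-v^*\|\le1).\tag{7}$$

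*Furthermore, as $v\to v^*$ and $t\downarrow0$,*

$$H_t(v)+H_t'(v)(v^*-v)=o(\|v-v^*\|)+O(t).\tag{8}$$

*If $F'$ is locally Lipschitz, the right side of (8) can be replaced by $O(\|v-v^*\|^2+t)$.*

*Proof.* The assertions about $H_t'$ follow from Lemma 3(a) and the continuity of $F'$. Since $u$ is continuous and $\partial u/\partial t$ is bounded for $t>0$, the mean value inequality gives (6).

For $t>0$, write $H_t(v)=(H_t(v)-H_t(v^*))+(H_t(v^*)-H_0(v^*))$ and apply (a). This gives (7), and the case $t=0$ follows by continuity.

For (8), put $z=(x^i,y^i,t)$ and $z^*=(x^{*i},y^{*i},0)$. Since $x^{*i}+y^{*i}=u(z^*)$, the $i$th block of the left side is

$$u(z^*)-u(z)-u'(z)(z^*-z)-t\,\frac{\partial u}{\partial t}(z).$$

By Lemma 3, this is $O(\|v-v^*\|^2+t)$. The remaining block is $F(v)+F'(v)(v^*-v)$. As $F(v^*)=0$ and $F'$ is continuous, it is $o(\|v-v^*\|)$. It is $O(\|v-v^*\|^2)$ if $F'$ is locally Lipschitz. □

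## 4. The Smoothing Newton Method and Its Convergence

### 4.1. Algorithm

We state the method of [4] with a more permissive choice of the smoothing parameter.

**Algorithm 5.**

*Step 0.* Fix $\eta,\rho\in(0,1)$, $\sigma\in(0,1/2)$, $r>1$, $\kappa,\beta_0>0$, and a starting point $v^{(0)}$. Write $\beta_k:=\beta_0\eta^k$. Put $t_0:=\|H_0(v^{(0)})\|$ and $k:=0$. Stop if $t_0=0$.

*Step 1.* Put $\hat v:=v^{(k)}$.

*Step 2* (inner iteration).

- *2.1.* Solve $H_{t_k}'(\hat v)\hat d=-H_{t_k}(\hat v)$ for $\hat d$.
- *2.2.* If $\|H_{t_k}(\hat v+\hat d)\|\le\beta_k$, accept $v^{(k+1)}:=\hat v+\hat d$ and pass to Step 3.
- *2.3.* Replace $\hat v$ by $\hat v+\tau\hat d$, where $\tau$ is the largest of $1,\rho,\rho^2,\dots$ satisfying
$$\|H_{t_k}(\hat v+\tau\hat d)\|^2\le(1-2\sigma\tau)\|H_{t_k}(\hat v)\|^2.\tag{9}$$
- *2.4.* If $\|H_{t_k}(\hat v)\|\le\beta_k$, accept $v^{(k+1)}:=\hat v$ and pass to Step 3. Otherwise return to Step 2.1.

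*Step 3.* Stop if $H_0(v^{(k+1)})=0$. Otherwise choose any $t_{k+1}$ with

$$0<t_{k+1}\le\min\{\kappa\|H_0(v^{(k+1)})\|^r,\ t_0\eta^{k+1}\},\tag{10}$$

increase $k$ by one, and return to Step 1.

In [4, Algorithm 13], $t_{k+1}$ is the minimum of three quantities: $\kappa\|H_0(v^{(k+1)})\|^r$, the number $t_0\bar\eta^{k+1}$ with $0<\bar\eta\le\eta$, and a positive threshold $\bar t$ that enforces Jacobian consistency. This choice satisfies (10), so every result below applies to the original algorithm.

We keep the labels of [4] for the assumptions.

**Assumption 6.**

- (A2) For each $\bar v$, the set $\{v\mid\|H_0(v)\|\le\|H_0(\bar v)\|\}$ is bounded.
- (A3) The matrix $H_t'(v)$ is nonsingular for all $t>0$ and all $v$.

The further assumption (A1) of [4], that the solution set is nonempty and bounded, will not be used.

The function $\|H_0\|$ takes arbitrarily large values: if $x^1=y^1=-se$ with $s>0$, the first block of $H_0$ is $-(2+\sqrt2)se$. Hence (A2) and (6) imply that

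$$\{v\mid\|H_t(v)\|\le\alpha\}\ \text{ is compact for all }t,\alpha\ge0.\tag{11}$$

### 4.2. Global Convergence

The inner iteration is handled by the usual argument for the damped Newton method.

**Proposition 7.** *Under (A2) and (A3), every execution of Step 2 is well defined and finite.*

*Proof.* Write $H=H_{t_k}$ and $d(v)=-H'(v)^{-1}H(v)$. On the compact set $\Omega:=\{v\mid\|H(v)\|\le\|H(v^{(k)})\|\}$, we have $\|d(v)\|\le C\|H(v)\|$ for some constant $C$. Since $H'$ is uniformly continuous on bounded sets, there is $\bar\tau\in(0,1]$ such that

$$\|H(v+\tau d(v))-(1-\tau)H(v)\|\le(1-2\sigma)\tau\|H(v)\|$$

for all $v\in\Omega$ and $0<\tau\le\bar\tau$. For these $v$ and $\tau$, we get $\|H(v+\tau d(v))\|\le(1-2\sigma\tau)\|H(v)\|$, which implies (9).

Thus Step 2.3 selects $\tau\ge\rho\bar\tau$, keeps $\hat v$ in $\Omega$, and multiplies $\|H(\hat v)\|^2$ by at most $1-2\sigma\rho\bar\tau<1$. As $\beta_k>0$, the inner iteration ends after finitely many passes. □

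**Theorem 8.** *Under (A2) and (A3), Algorithm 5 either stops at a solution of (1) or generates a bounded infinite sequence. In the latter case accumulation points exist, and each of them solves (1).*

*Proof.* The algorithm stops only at a zero of $H_0$. If it does not stop, the acceptance tests, (6), and (10) give

$$\|H_0(v^{(k+1)})\|\le\beta_k+Lt_k\le(\beta_0+Lt_0)\eta^k\qquad(k\ge0).\tag{12}$$

By (11) the sequence is bounded, and by continuity $H_0$ vanishes at each accumulation point. □

### 4.3. Superlinear and Quadratic Convergence

Write $J_k:=H_{t_k}'(v^{(k)})$ and $d^{(k)}:=-J_k^{-1}H_{t_k}(v^{(k)})$.

**Theorem 9.** *Assume (A2) and (A3). Suppose that Algorithm 5 generates an infinite sequence and that no accumulation point of $\{J_k\}$ is singular.*

(a) *For all large $k$, we have $\|H_t(v^{(k)}+d^{(k)})\|\le\beta_k$ for both $t=0$ and $t=t_k$. In particular, the first trial point in Step 2.2 is accepted, and $v^{(k+1)}=v^{(k)}+d^{(k)}$.*

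(b) *The entire sequence $\{v^{(k)}\}$ converges Q-superlinearly to a solution of (1). The convergence is Q-quadratic if $F'$ is locally Lipschitz and $r\ge2$.*

*Proof.* By Theorem 8 and Proposition 4(a), $\{J_k\}$ is bounded. Its closure is thus a compact set of nonsingular matrices, so $c:=\sup_k\|J_k^{-1}\|$ is finite. By (6), (10), and (12), there is $c_1>0$ such that

$$\|d^{(k)}\|\le c\big(\|H_0(v^{(k)})\|+Lt_k\big)\le c_1\beta_k\qquad(k\ge1).\tag{13}$$

Fix an accumulation point $v^*$, which is a zero of $H_0$, and let $M$ be as in (7). For $k\ge1$, put

$$\varepsilon_k:=\|v^{(k)}-v^*\|,\qquad E_k:=\|v^{(k)}+d^{(k)}-v^*\|+t_k.$$

If $\varepsilon_k\le1$, then (7) and (10) give $t_k\le\kappa(M\varepsilon_k)^r$. Moreover,

$$v^{(k)}+d^{(k)}-v^*=-J_k^{-1}\big(H_{t_k}(v^{(k)})+J_k(v^*-v^{(k)})\big).$$

Hence (8) and $r>1$ yield

$$E_k=o(\varepsilon_k)+O(\varepsilon_k^r)=o(\varepsilon_k)\qquad\text{as }\varepsilon_k\to0.\tag{14}$$

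Let $\theta:=\min\{1/2,\,1/(2Mc_1)\}$, and choose $R\in(0,1]$ so that $\varepsilon_k\le R$ implies $E_k\le\theta\varepsilon_k$.

Consider any $k\ge1$ with $\varepsilon_k\le R$. By (13),

$$\varepsilon_k\le\|d^{(k)}\|+E_k\le c_1\beta_k+\varepsilon_k/2,$$

so $\varepsilon_k\le2c_1\beta_k$. It follows from (7) that

$$\|H_t(v^{(k)}+d^{(k)})\|\le ME_k\le2M\theta c_1\beta_k\le\beta_k\qquad(0\le t\le t_k).$$

The first trial point is therefore accepted, and

$$\varepsilon_{k+1}\le E_k\le\varepsilon_k/2\le R.\tag{15}$$

Since $v^*$ is an accumulation point, some $k\ge1$ satisfies $\varepsilon_k\le R$. By (15), all later indices do too. This proves (a) and shows that $\varepsilon_k\to0$. Now (14) and (15) give $\varepsilon_{k+1}=o(\varepsilon_k)$.

If $F'$ is locally Lipschitz, the last assertion of Proposition 4 improves (14) to $E_k=O(\varepsilon_k^2+\varepsilon_k^r)$. For $r\ge2$, we conclude that $\varepsilon_{k+1}=O(\varepsilon_k^2)$. □

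## 5. Conclusion

Proposition 7 and Theorems 8 and 9 contain Proposition 21 and Theorems 23 and 28 of [4], respectively. The estimates specific to second-order cones all come from homogeneity and the identity $\det(x^2+y^2+2t^2e)=\|Q(x,y,t)\|^2$. Under the hypotheses of these results, any smoothing parameters satisfying (10) may be used, so the threshold $\bar t$ need not be computed.

## References

[1] M. Fukushima, Z.-Q. Luo, and P. Tseng, "Smoothing functions for second-order-cone complementarity problems," *SIAM Journal on Optimization*, vol. 12, pp. 436–460, 2002.

[2] C. Kanzow, "Some noninterior continuation methods for linear complementarity problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, pp. 851–868, 1996.

[3] S. Hayashi, N. Yamashita, and M. Fukushima, "A combined smoothing and regularization method for monotone second-order cone complementarity problems," *SIAM Journal on Optimization*, vol. 15, pp. 593–615, 2005.

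[4] Y. Narushima, H. Ogasawara, and S. Hayashi, "A smoothing method with appropriate parameter control based on Fischer-Burmeister function for second-order cone complementarity problems," *Abstract and Applied Analysis*, vol. 2013, Article ID 830698, 2013.

[5] D. Sun and J. Sun, "Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions," *Mathematical Programming*, vol. 103, pp. 575–581, 2005.

[6] X. Chen, L. Qi, and D. Sun, "Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities," *Mathematics of Computation*, vol. 67, pp. 519–540, 1998.

[7] H. Ogasawara and Y. Narushima, "The Jacobian consistency of a smoothed Fischer-Burmeister function associated with second-order cones," *Journal of Mathematical Analysis and Applications*, vol. 394, pp. 231–247, 2012.

[8] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Mathematical Programming*, vol. 87, pp. 1–35, 2000.

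[9] L. Qi and D. Sun, "Smoothing functions and smoothing Newton method for complementarity and variational inequality problems," *Journal of Optimization Theory and Applications*, vol. 113, pp. 121–147, 2002.

[10] D. Sun and J. Sun, "Nonsmooth matrix valued functions defined by singular values," Technical Report, Department of Decision Sciences, National University of Singapore, 2002.
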